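# A Sharp Threshold for Missed Lessons in Hierarchical Concept Learning

Claude

*Autonomous unpublished manuscript*

Rivest and Sloan proved that any boolean circuit can be learned reliably, in polynomial time, from a teacher who devotes one lesson to each gate. We ask how many of these lessons the learner can afford to miss. Suppose that each lesson but the last is missed independently with probability $q$. A learner who knows the wiring of the circuit, but not the types of its gates, can learn reliably in polynomial time if and only if $q<1/2$. For a learner who does not know the wiring, and who may be unreliable with constant probability, circuits of size $N$ take $N^{\Theta(\log N)}$ examples when $0<q<1/2$, and $2^{N^{\Omega(1)}}$ examples when $q>1/2$. These bounds are unconditional. If parity gates are allowed and learning parity with noise is hard, then above one half no efficient learner can even predict noticeably better than chance.

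## 1. INTRODUCTION

Under standard cryptographic assumptions, boolean circuits cannot be learned efficiently from labeled examples alone [12, 17]. Rivest and Sloan [16] showed that a teacher can remove this obstacle by giving one lesson per gate, each consisting of random instances labeled by the value of that gate. Their learner produces a program that is never wrong and that seldom declines to answer.

Their learner also attends every lesson. Since each lesson builds on earlier ones, it is natural to ask what happens to a student who is sometimes absent. A few absences might spoil the whole course. Alternatively, any constant fraction of the lessons might suffice to fill in the rest.

We show that the dividing line is exactly one half. Below it, the method of Rivest and Sloan adapts easily. Most of our work goes into showing that no method succeeds above it.

### 1.1. *Partial Instruction*

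We know of no earlier work that determines this threshold. The closest lines of work are the following.

- Work on chain-of-thought supervision compares learners who see every intermediate value with learners who see none [10, 19]. Joshi *et al.* [11] consider intermediate values supplied by several different sources. Malach and Shalev-Shwartz [14] learn formulas of known wiring without any lessons, under an assumption on the distribution.

- Kivinen [13] showed that, without lessons, even conjunctions need exponentially many examples to be learned reliably. We use his idea that a reliable learner must guard against a rare exception it has never seen.

- Cryptographers study circuits that keep secrets when some wires are observed [9]. Ananth, Ishai and Sahai [2] show that every leakage probability below 1 can be tolerated over some finite basis. Such circuits draw fresh secret randomness on each run, whereas the gates of a concept are fixed functions of a visible instance.

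### 1.2. *Review of the Rivest–Sloan Model*

The target is a circuit with $n$ inputs and gates $y_1,\dots,y_s$, of which $y_s$ is the output. We put $N=n+s$. Each gate has two *arguments*, which are inputs or earlier gates, and a *type*, which is one of the 16 functions of two bits. The choice of arguments is the *wiring*.

Rivest and Sloan use *AND/OR circuits*, in which every gate is the AND or OR of its possibly negated arguments. A circuit is a *formula* if each gate other than $y_s$ is used as an argument exactly once.

Instances come from a fixed, unknown distribution $\mathbf P$. In lesson $i$ the learner may draw independent examples $(x,y_i(x))$. Lessons are given in order and are not revisited. At the end the learner outputs a program that answers 0, 1, or "I don't know." The program is *reliable* if it gives a wrong value of $y_s$ on no instance at all. It is *useful* if it says "I don't know" with probability at most $\varepsilon$ under $\mathbf P$.

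### 1.3. *A Variation with Missed Lessons*

Fix $0<q<1$. Constants in our bounds may depend on $q$. First the circuit and $\mathbf P$ are chosen. Then each of $y_1,\dots,y_{s-1}$ is independently *missed* with probability $q$, and the remaining gates are *attended*. The learner is told $n$, $s$ and the set $M$ of missed gates, and it receives only the lessons on attended gates. It *has the syllabus* if it is also told the wiring.

DEFINITION. A learner learns *surely* if its program is always reliable, and is useful with probability at least $1-\delta$. It learns *probably* if its program is both reliable and useful with probability at least $1-\delta$. Probabilities are over $M$, the examples and the learner's coins.

These are the criteria of Sections 1.3 and 4 of [16], respectively. Either implies ordinary pac learning. For $\varepsilon=\delta=1/4$ our results are as follows.

| Syllabus | Goal | $0<q<1/2$ | $q>1/2$ |
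|---|---|---|---|
| yes | learn surely | polynomial time | $2^{N^{\Omega(1)}}$ examples |
| no | learn probably | $N^{\Theta(\log N)}$ time and examples | $2^{N^{\Omega(1)}}$ examples |
| yes | learn probably | polynomial time | $2^{N^{\Omega(1)}}$ examples |
| yes | pac learn | polynomial time | as hard as parity with noise |

In the first row, polynomially many examples are already insufficient at $q=1/2$.

The upper bounds allow all 16 gate types. The lower bounds in the first two rows use AND/OR formulas, and those in the last two use XOR gates as well. Every lower bound holds even if the learner receives *full examples*, which show an instance together with the values of all attended gates.

## 2. WHY ONE HALF: SKETCH

### 2.1. *Notation*

A gate lies *above* an input or gate $v$ if there is a directed path from $v$ to it. The *cluster* $C(y)$ consists of the gate $y$ and all gates joined to $y$ by a directed path on which every gate except possibly $y$ is missed. Any argument entering a cluster from outside is an input or an attended gate.

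A *tree of depth* $\ell$ is a complete binary tree of $2^\ell-1$ gates. Its $2^\ell$ argument positions at the bottom are called *slots*. A slot is *open* if all $\ell$ gates of the tree above it are missed.

The number $Z_\ell$ of open slots is the size of generation $\ell$ of a branching process in which an individual has two children with probability $q$, and otherwise none. We use two classical facts [3, Chapter I].

**(B1)** If $q=1/2$, then $\Pr[Z_\ell\ge \ell]=\Omega(1/\ell)$. This follows from the limit laws of Kolmogorov and Yaglom.

**(B2)** If $q>1/2$, then $Z_\ell/(2q)^\ell$ converges almost surely, and its limit is positive with probability $2-1/q$.

For $q\ge 1/2$ we write
$$\gamma=q-\tfrac12,\qquad \pi=\gamma/q,\qquad \theta=\log_2(2q).$$
Thus the probability in (B2) is $2\pi$.

### 2.2. *An Easy but Insufficient Argument*

Each gate has two arguments, so clusters are small when $2q<1$ and can be large when $2q>1$. A small cluster can be learned as if it were a single gate. A large cluster has room for a hard function, so it is tempting to conclude that learning fails when $2q>1$.

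However, the circuit is chosen *before* the absences. In a tree of depth $\ell$ the expected fraction of open slots is only $q^\ell$. Nearly all of the tree therefore lies below attended gates, and its designer does not know which part will stay hidden. A large cluster does defeat a learner who must never be wrong (Section 4.1). The other lower bounds need a circuit whose hidden part is hard, wherever that part turns out to be.

### 2.3. *High Level View of Our Construction*

We alternate two kinds of layer. A deep tree of OR or XOR gates keeps a secret as long as any one open slot does. When $2q>1$, this raises a small probability of secrecy to the constant $\pi$. Its drawback is that it multiplies the probability of a rare event, such as a positive value or an error, by a large constant. A small *junction* squares the probability of the rare event, but lowers the probability of secrecy.

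After $h$ alternations the size is $2^{O(h)}$, the rare event has probability at most $2^{-2^h}$, and the secret is still kept with probability $\pi$.

Iterated amplification of this sort goes back to Moore and Shannon [15] and Valiant [18]. The alternation of secret sharing with repetition appears in [5, 7].

## 3. LEARNING WITH MISSED LESSONS

### 3.1. *Below the Threshold*

THEOREM 1. *Let $q<1/2$. With the syllabus, every circuit can be learned surely in time polynomial in $N$, $1/\varepsilon$ and $1/\delta$. Without it, every circuit can be learned probably in time $N^{O(\log(2s/\delta))}/\varepsilon$.*

The algorithm, shown in Fig. 1, is the version space method of [16] applied to clusters. It takes a bound $k$ on the size of a cluster.

```
1. For each attended gate y_i, form a list H_i of candidates.
   With the syllabus: all assignments of types to the gates of C(y_i).
     (If some cluster has more than k gates, stop and output the
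      program that always says "I don't know.")
   Without it: all circuits of at most k gates over the inputs
     and the earlier attended gates.
2. K <- max |H_i|;   m <- ceiling of (sK/ε) ln(2sK/δ).
3. For each attended gate y_i in order:
     Draw m examples, and run Evaluate on each up to y_(i-1).
     Discard the examples on which Evaluate gives up.
     F_i <- the members of H_i that fit all remaining examples.
4. Output Evaluate, which answers with its value for y_s.

Evaluate(x): For each attended gate y_j in order:
     If F_j is nonempty and its members agree, give y_j their value.
     Otherwise give up and say "I don't know."
```

FIG. 1. The learning algorithm.

LEMMA 1. *If every cluster has at most $k$ gates, then the output is reliable, and it is useful with probability at least $1-\delta/2$.*

*Proof.* Each $H_i$ contains the true subcircuit $C(y_i)$. By induction on $i$, this candidate is never removed, and every value that Evaluate assigns is correct. Hence the output is reliable.

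Let $X_i$ be the set of instances on which Evaluate reaches $y_i$. This set is determined before lesson $i$. A candidate that errs on a subset of $X_i$ of probability more than $\varepsilon/(sK)$ survives the lesson with probability at most $(1-\varepsilon/(sK))^m\le\delta/(2sK)$. So with probability at least $1-\delta/2$, no such candidate survives any lesson.

Evaluate gives up at $y_i$ only on instances of $X_i$ where a survivor errs. There are at most $sK$ survivors in all, so it gives up with probability at most $\varepsilon$. ∎

*Proof of Theorem 1.* Explore $C(y)$ by examining one gate at a time, always a new argument of $y$ or of a gate already found to be missed. Each examined gate is missed with probability $q$, independently of the past. If $|C(y)|>k$, then $k$ missed gates are found within the first $2k$ examinations. Since $q<1/2$,
$$\Pr[|C(y)|>k]\le\sum_{j\ge k}\binom{2k}{j}q^j(1-q)^{2k-j}\le\bigl(4q(1-q)\bigr)^k .$$
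As $4q(1-q)<1$, some $k=O(\log(2s/\delta))$ makes this at most $\delta/(2s)$. Lemma 1 then applies with probability at least $1-\delta/2$.

The running time is $\mathrm{poly}(N,K,\log(1/\delta))/\varepsilon$. Without the syllabus, $K=N^{O(k)}$. With it, $K\le16^k$, and the test in Step 1 makes the output reliable for every $M$. ∎

### 3.2. *Formulas at and above the Threshold*

For formulas the same algorithm deteriorates gradually. In particular, it runs in quasipolynomial time at $q=1/2$, where $\theta=0$.

THEOREM 2. *Let $q\ge1/2$. Every formula can be learned in time $N^{O(s^\theta\log^3(2s/\delta))}/\varepsilon$, surely with the syllabus and probably without it.*

*Proof.* We bound the clusters by a moment argument in the manner of [1]. Let $L=\lceil\log_2 s\rceil$. Counting gates by their distance from $y$ gives
$$\mathrm E|C(y)|\le\sum_{i=0}^{L}(2q)^i+sq^L\le 2(L+2)s^\theta=:\chi .$$
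Choose $D=O(\log(2s/\delta))$ with $sq^D\le\delta/4$. A formula has at most $s$ directed paths of $D$ gates. So with probability at least $1-\delta/4$, none of them is entirely missed.

Let $Y$ count the gates of $C(y)$ at distance less than $D$ from $y$. Condition on $j$ specified gates being counted. This says precisely that the union $U$ of their paths to $y$ is missed, apart from $y$ itself, and $|U|\le jD$. Every gate of $C(y)$ either lies in $U$ or is joined to $U$ by missed gates outside $U$. Hence the conditional expectation of $Y$ is at most $jD\chi$.

Summing over $j$-tuples gives $\mathrm EY^{j+1}\le jD\chi\,\mathrm EY^j$. Therefore $\mathrm EY^j\le(jD\chi)^j$, and
$$\Pr[Y\ge2jD\chi]\le2^{-j}.$$
Take $j=\lceil\log_2(4s/\delta)\rceil$ and $k=\lceil 2jD\chi\rceil$. With probability at least $1-\delta/2$ every cluster has at most $k$ gates, and we finish as in Theorem 1. ∎

## 4. LIMITS ON RELIABLE LEARNING

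In this section $\varepsilon=\delta=1/4$. The learner has unlimited computing time and receives $m$ full examples. Each lower bound holds for an infinite sequence of sizes $N$.

### 4.1. *Learning Surely*

THEOREM 3. *Learning AND/OR formulas surely, with the syllabus, requires $2^{\Omega((\log N/\log\log N)^2)}$ examples if $q=1/2$, and $2^{\Omega(N^\theta)}$ examples if $q>1/2$.*

By Theorem 2, the exponent $\theta$ is optimal for formulas.

*Proof.* Suppose that $\Pr[Z_\ell\ge k]\ge\beta>0$, where $k\ge1$, and put $R=\lceil2/\beta\rceil$. The target is the OR of $R$ trees of AND gates, each of depth $\ell$, with a distinct input in every slot. The distribution is uniform.

With probability at least $1-(1-\beta)^R>3/4$, some tree has a set $S$ of at least $k$ open slots. Fix such an $M$, and draw the examples and a fresh instance $x$. Since $2^\ell\ge k$, the following both hold except with probability $(m+1)(R+1)2^{-k}$:

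1. The target is 0 on $x$ and on every example.
2. No example agrees with $x$ on all of $S$.

Assume that they hold. Let $U$ be the set of gates of this tree that lie above a slot in $S$. All of them are missed. Change their types by negating each argument that comes from outside $U$ and has value 0 on $x$.

The tree now outputs 1 exactly when all arguments entering $U$ have the values they have on $x$. So it outputs 1 on $x$ and 0 on every example. The new formula has the same wiring and yields the same full examples as the old one, but it has the opposite value on $x$. A learner that is always reliable must therefore say "I don't know" on $x$.

Overall, a successful learner answers on $x$ with probability at least $9/16$. Hence $9/16\le1/4+(m+1)(R+1)2^{-k}$, which gives
$$m+1\ge \frac{2^k}{4(R+1)}. \tag{1}$$

If $q>1/2$, then by (B2) we may take $\beta=\pi$ and $k=\Omega((2q)^\ell)$. Here $N=\Theta(2^\ell)$, so $k=\Omega(N^\theta)$.

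If $q=1/2$, let $t$ be a power of two and put $\ell=t+\log_2t$. The top $t-1$ gates of a tree are all missed with probability $2^{1-t}$. Below them are $t$ trees of depth $t$. By (B1), each of these independently has at least $t$ open slots with probability $\Omega(1/t)$. We may thus take $k=t^2$ and $\beta=2^{-O(t\log t)}$. Then $2^t\le N\le2^{O(t\log t)}$, and (1) gives $m\ge2^{\Omega(t^2)}$. ∎

### 4.2. *Towers*

The alternative formula in the last proof was chosen after seeing $M$ and $x$. A learner who may fail with probability $\delta$ is free to ignore such alternatives. We now build the circuits outlined in Section 2.3. Let $q>1/2$.

DEFINITION. A *junction* is a formula of $r-1$ gates that uses each of its $r$ arguments once. A *tower of height* 0 is a given formula, called a *base*. A *tower of height* $j+1$ is a tree of depth $d$ in which every slot holds a junction applied to $r$ separate towers of height $j$. Here $d$ is the least integer with
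$$(1+\gamma)^d\,\gamma^{r-1}\ge1. \tag{2}$$

For each kind of base we will specify when it is *sealed*. This will depend only on which of its own gates are missed. A taller tower is *sealed* if some open slot holds a junction whose gates are all missed and whose $r$ towers are all sealed.

In a sealed tower of height $h$, choose the first such slot and continue recursively in its $r$ towers. This picks out $r^h$ sealed bases, which we call the *skeleton*. Every gate of the tower above the output of a skeleton base is missed.

LEMMA 2. *If a base is sealed with probability at least $\pi$, then so is a tower of any height.*

*Proof.* We use induction on the height. Call a slot *good* if the gates of its junction are missed and its $r$ towers are sealed. Slots are good independently, with a common probability $u\ge q^{r-1}\pi^r=\gamma^{r-1}\pi$.

The probability that some slot is both good and open is obtained by applying the map $g(v)=qv(2-v)$ to $u$ a total of $d$ times. This map is increasing on $[0,1]$, and for $v\le\pi$,
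$$g(v)\ge q(2-\pi)v=(1+\gamma)v .$$
Hence the probability is at least $\min\{\pi,(1+\gamma)^du\}$, which equals $\pi$ by (2). ∎

We will use an extra input $x_0$ that equals 1 throughout the support of $\mathbf P$. A *key gate* on an input $v$ is $v\wedge x_0$ if its *key bit* is 1, and $v\wedge\bar x_0$ if its key bit is 0. It thus multiplies $v$ by a bit that the wiring does not reveal. A key gate placed in a slot of a tree is *hidden* if it is missed and the slot is open.

### 4.3. *Learning Probably*

THEOREM 4. *Learning formulas probably requires:*

(a) *$N^{\Omega(\log N)}$ examples for every $q>0$, for AND/OR formulas without the syllabus;*

(b) *$2^{\Omega(N^c)}$ examples for every $q>1/2$, for AND/OR formulas without the syllabus;*

(c) *$2^{\Omega(N^c)}$ examples for every $q>1/2$, even with the syllabus, if XOR gates are also allowed.*

*Here $1/c=1+\lceil\ln(1/\gamma)/\ln(1+\gamma)\rceil$.*

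The three parts rest on one lemma, for which we need two definitions.

DEFINITION. A *selector of width* $w$ is a randomly drawn formula, with a fixed number of gates, over $x_0$ and a private block of inputs. Its distribution depends on a *secret* $j\in\{1,\dots,w\}$. Each $z\in\{1,\dots,w\}$ has a fixed encoding as a setting of the block, and on this encoding the selector outputs 1 exactly when $z=j$. The selector is *sealed* if the joint distribution of the functions computed by its attended gates does not depend on $j$.

Let $T$ be a fixed formula of AND and OR gates applied to separate, independently drawn selectors. Under $\mathbf P$, each block encodes an independent uniform $z$. The selectors are then independently 1 with probability $1/w$, whatever their secrets are.

DEFINITION. A *needle* in $T$ is a set $S$ of sealed selectors such that all gates of $T$ above their outputs are missed, and $T$ outputs 1 whenever all members of $S$ do.

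LEMMA 3. *Suppose that $T$ outputs 1 with probability at most $\rho$ under $\mathbf P$, and contains a needle with probability at least $\beta$ over $M$. Let $R=\lceil2/\beta\rceil$. A learner that probably learns the OR of $R$ separate copies of $T$, for every choice of the selectors, has $m+1\ge1/(4R\rho)$. If the wiring of the selectors is fixed, this holds even with the syllabus.*

*Proof.* Draw all the secrets uniformly and independently. Some copy contains a needle $S$, except with probability $(1-\beta)^R<1/4$. Fix such an $M$, and let $j_S$ be the tuple of secrets in $S$.

Modify the experiment by reporting 0 for all attended gates of the final OR. This changes the sample with probability at most $mR\rho$. Every other attended gate either belongs to a member of $S$, which is sealed, or does not depend on the members of $S$. So in the modified experiment the learner's program $Q$ is independent of $j_S$.

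Let $A$ be the set of tuples $z$ on whose encoding $Q$ answers 0. If $Q$ is reliable and useful, then two things hold:

1. The set $A$ has probability at least $1-\varepsilon-R\rho$.
2. The tuple $j_S$ lies outside the projection of $A$ onto $S$.

If the first holds, then the projection also has uniform measure at least $1-\varepsilon-R\rho$. Since $j_S$ is uniform and independent of $Q$, the second then has probability at most $\varepsilon+R\rho$.

The learner's success probability in the original experiment is therefore at most $1/4+\varepsilon+(m+1)R\rho$. This must be at least $3/4$. ∎

*Proof of Theorem 4.* The *plain selector* has inputs $v_1,\dots,v_w$, encodes $z$ by setting only $v_z$ to 1, and consists of the single gate $v_j\wedge x_0$. It is sealed whenever that gate is missed.

(a) Let $T$ be the AND of $k$ plain selectors of width $2^k$. Then $\rho=2^{-k^2}$. If all $2k-1$ gates are missed, the selectors form a needle, so we may take $\beta=q^{2k-1}$. Now $N=2^{O(k)}$, and Lemma 3 gives $m\ge2^{k^2-O(k)}$.

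(b) Let $T$ be a tower of height $h$ with $r=2$, whose junctions are AND gates and whose trees consist of OR gates. By (2), $d+1=1/c$. The bases are plain selectors of width $w=2^{d+1}$, and they are sealed with probability at least $q>\pi$. The skeleton of a sealed tower is a needle, so by Lemma 2 we may take $\beta=\pi$.

Let $\rho_i$ be the probability that a tower of height $i$ outputs 1. Then $2^d\rho_0=1/2$ and $\rho_{i+1}\le2^d\rho_i^2$. By induction,
$$2^d\rho_h\le2^{-2^h}.$$
Since $N=\Theta(2^{(d+1)h})$, Lemma 3 gives $m\ge2^{\Omega(N^c)}$.

(c) We keep the tower of (b) and change its bases. It suffices to find a selector of width $w$, of constant size and fixed wiring, that is sealed with probability at least $\pi$.

Take a tree of XOR gates of depth $\ell$, with a key gate on a separate input in each slot. Color the slots with $w$ colors. Encode $z$ by setting to 1 exactly the inputs of color $z$. Given the secret $j$, draw the key bits uniformly, subject to having odd parity in color $j$ and even parity in every other color. The tree then outputs 1 exactly when $z=j$.

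Suppose that every color has a hidden key gate, and choose one of each color. The remaining key bits are uniform and independent, whatever $j$ is. They determine the functions computed by all attended gates, so the selector is sealed.

It remains to choose $\ell$ and the coloring. Color the slots independently at random. Given $Z_\ell$, the probability that some color has no hidden key gate is at most $w(1-q/w)^{Z_\ell}$. By (B2), $Z_\ell\to\infty$ with probability $2\pi$. So for a large enough constant $\ell$, every color has a hidden key gate with probability at least $\pi$. Some fixed coloring does at least as well, and it necessarily uses all $w$ colors. ∎

*Remark.* As $q$ decreases to $1/2$, the exponent $c$ is of order $\gamma/\log(1/\gamma)$, while the exponent $\theta$ of Theorem 2 is of order $\gamma$. For formulas, the two agree up to this logarithmic factor.

## 5. LIMITS ON PREDICTION

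If reliability is not required, then the last lesson alone supplies enough information to pac learn. Any lower bound must therefore be computational.

### 5.1. *Parity with Noise*

The oracle $\mathrm{LPN}(\lambda,\eta)$ fixes a uniform $\kappa\in\{0,1\}^\lambda$. Each call returns $(a,\,a\cdot\kappa\oplus\nu)$, where $a\in\{0,1\}^\lambda$ is uniform and $\nu$ is an independent bit that is 1 with probability $\eta$.

The *LPN assumption* [4] says that, for every constant $0<\eta<1/2$, polynomial-time algorithms have negligible advantage in distinguishing this oracle from one that returns uniform bits.

### 5.2. *Hardness above the Threshold*

THEOREM 5. *Let $q>1/2$, and allow all gate types. Under the LPN assumption, no polynomial-time learner predicts the output of every formula on a fresh instance with probability $1/2+1/\mathrm{poly}(N)$, even with the syllabus and full examples.*

*More precisely, there is a constant $\eta>0$ with the following property. For every large power of two $\lambda$, there is a family of formulas and distributions, with a common wiring of size $\mathrm{poly}(\lambda)$, such that learning and predicting on this family in time $\tau$, with success probability $1/2+\alpha$, yields a distinguisher for $\mathrm{LPN}(\lambda,\eta)$ with running time $\tau\cdot\mathrm{poly}(\lambda)$ and advantage at least*
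$$\frac{\alpha-(\tau+1)\lambda2^{-\lambda}-(1-\pi)^\lambda}{\lambda^2}. \tag{3}$$

*Proof.* Following Kearns and Valiant [12], we let the instances be ciphertexts and the target be their decryption. At the bottom we use the usual encryption by noisy parities [8].

*The bases.* Let $\ell=\lceil\log_{1+\gamma}\lambda\rceil$. A base has its own inputs $a\in\{0,1\}^{2^\ell}$ and $b\in\{0,1\}$, and its own key $\kappa\in\{0,1\}^{2^\ell}$. A tree of XOR gates over key gates computes $a\cdot\kappa$, and one more XOR gate outputs $a\cdot\kappa\oplus b$.

To *encrypt* a bit $\mu$ in a base, draw $a$ uniformly and set $b=a\cdot\kappa\oplus\nu\oplus\mu$, with fresh noise $\nu$. The base then outputs $\mu$ with probability $1-\eta$.

Call the base *sealed* if its output gate is missed and at least $\lambda$ of its key gates are hidden. Since $2q>1+\gamma$, we have $(2q)^\ell/\lambda\to\infty$. By (B2) and the law of large numbers, the base is sealed with probability at least $2q\pi-o(1)$. This exceeds $\pi$ for large $\lambda$.

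*The towers.* Take $r=4$ and height $h=\log_2\lambda$. The trees consist of XOR gates, and the junction is $(u_1\wedge u_2)\vee(u_3\wedge u_4)$. To encrypt $\mu$ in a tower, draw one *share* for each slot, uniformly subject to the XOR of the shares being $\mu$. Then encrypt each share independently in all four towers below its slot.

Let $\eta_i$ be the largest probability, over keys and bits, that a tower of height $i$ fails to output the bit encrypted in it. A junction errs with probability at most $2\eta_i^2$ on the share 0, and at most $4\eta_i^2$ on the share 1. Thus $\eta_{i+1}\le2^{d+2}\eta_i^2$. Setting $\eta=2^{-d-3}$ gives
$$\eta_h\le2^{-2^h}=2^{-\lambda}.$$

*The target.* The target combines $\lambda$ towers by a final chain of XOR gates. An instance is generated by drawing a uniform *message* bit, splitting it into $\lambda$ shares in the same way, and encrypting one share in each tower. The size is polynomial in $\lambda$, and the wiring does not depend on the keys.

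*The reduction.* Draw the keys uniformly. We change the experiment in three steps.

First, report for the gates of the final chain the corresponding XORs of the shares, and score the prediction against the message of the test instance. This matters only if some tower errs on one of at most $\tau+1$ instances. That has probability at most $(\tau+1)\lambda2^{-\lambda}$.

Second, if no tower is sealed, decide success by a coin toss. By Lemma 2 this happens with probability at most $(1-\pi)^\lambda$. Otherwise, let $S$ be the skeleton of the first sealed tower. It consists of $4^h=\lambda^2$ bases. Designate $\lambda$ hidden key gates in each of them.

Outside the final chain, no attended gate lies above a designated key gate, or above the input $b$ of a base in $S$. Consequently, all reported gate values can be computed without the designated key bits and without these inputs $b$.

Third, for $0\le i\le\lambda^2$, let experiment $E_i$ replace $b$ by a fresh uniform bit in the first $i$ bases of $S$. This is done in every example and in the test instance. The learner is always stopped after $\tau$ steps, and a missing prediction is replaced by a random guess. By the first two steps, the success probability in $E_0$ exceeds $1/2$ by at least the numerator of (3).

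We claim that the success probability in $E_{\lambda^2}$ is exactly $1/2$. Given the message of the test instance, its shares are uniform among all assignments that satisfy the XOR constraints. Flip the share of the sealed tower and, recursively, the share of each slot chosen in forming the skeleton. This is a bijection between the assignments for message 0 and those for message 1, and it changes the bit encrypted in a base only if that base is in $S$. In $E_{\lambda^2}$ the inputs of those bases are uniform. The message is therefore independent of everything the learner sees, which proves the claim.

The distinguisher draws $M$ and a uniform $i\in\{1,\dots,\lambda^2\}$. It draws all key bits except the designated ones in the $i$th base of $S$, and it simulates all other bases as in $E_i$. To encrypt $\mu$ in the $i$th base, it obtains a pair $(a',b')$ from its oracle. It places $a'$ on the designated inputs, draws the remaining inputs $a''$ uniformly, and sets
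$$b=b'\oplus a''\cdot\kappa''\oplus\mu,$$
where $\kappa''$ is the undesignated part of the key. It computes the reported gate values, runs the learner, and accepts if the experiment ends in success.

With the LPN oracle this simulates $E_{i-1}$, and with the uniform oracle it simulates $E_i$. Averaging over $i$ gives (3). ∎

*Remark.* An XOR gate can be replaced by three AND/OR gates. Regard such a triple as missed when all three of its gates are, which happens with probability $q^3$. The proofs of Theorems 4(c) and 5 require only that every gate on certain paths be missed. They therefore apply with $q^3$ in place of $q$, and both theorems hold for AND/OR circuits when $q>2^{-1/3}$, with different constants.

## 6. SUMMARY AND CONCLUSIONS

Gate-by-gate teaching survives the random loss of any constant fraction of its lessons below one half, and of no fraction above one half. Knowing the wiring is what separates polynomial from quasipolynomial reliable learning below the threshold. With general gates, neither knowing the wiring nor (under the LPN assumption) giving up reliability moves the threshold.

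The result also determines how much repetition a course needs. If each lesson is offered $t$ times, and the offerings are missed independently, then $q$ is replaced by $q^t$. A learner with the syllabus thus learns surely in polynomial time exactly when $q^t<1/2$. A constant number of repetitions suffices, although it still leaves a constant fraction of the gates untaught. Making sure that every lesson is attended would take about $\log s$ repetitions, the same overhead as in the classical protection of circuits against noisy gates [6].

Two cases remain open. At $q=1/2$ we have ruled out polynomial time only for learning surely; for probable or pac learning of general circuits, we do not know on which side the critical point falls. For AND/OR circuits, the last two rows of our table are unsettled in the range $1/2<q\le2^{-1/3}$. An efficient pac learner for any $q$ in that range would show that insisting on reliability reduces the number of lessons a student can afford to miss.
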